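# Predicting a Rare Event from Co-Occurring Common Events Without Learning the Representation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Common clinical outcomes are often used to help predict a rare one, but guarantees for a given rare outcome typically require the shared features to be known or learnable. We remove this requirement. We let the outcomes follow logistic models in $d$ shared risk factors whose relation to the recorded covariates is arbitrary, and we seek the best AUC in a class of VC dimension $V$. From the rare label alone, accuracy $\varepsilon$ takes order $V/\varepsilon^2$ rare cases. We prove that $\tilde O(d/\varepsilon^2)$ rare cases suffice, for every $V$, when $O(d\log^2(d/\varepsilon))$ diverse common events are recorded on enough patients. No coefficient needs to be known or identifiable, and the rate is minimax optimal up to logarithms. The gain depends on co-occurrence: if the events are recorded on separate patients, superpolynomially many are needed. We also determine, up to constants, the minimax value of every set of common events with known coefficients. For a single, perfectly similar event, the best prevalence in large samples is of the order of the square root of the rare prevalence.

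## 1 INTRODUCTION

A health system may hold records on a million patients and still contain only a few hundred strokes after pregnancy. It is the smaller number that limits what can be learned [Wang, 2020]. Lanners et al. [2024] proposed *common event tethering* (CET), which shrinks the coefficients of a rare event toward those of a related common one. They asked when multi-label learning helps a rare event, and how the answer depends on event similarity and event rate.

Their theory assumes that the features driving both events are observed or have been recovered exactly. This assumption matters. In their Appendix C.2, the benefit of tethering disappears at every level of similarity once the fitted model is misspecified. In clinical data, moreover, some shared risk factors are never recorded, so no encoder can recover them.

In this work, we keep their logistic model for the outcomes and make no assumption on how the risk factors relate to the covariates. Common events can still replace almost all of the rare cases, because the joint pattern of a patient's common outcomes can stand in for that patient's rare label.

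**Contributions.**

- We show that the complexity of the predictor can be paid for with patients instead of rare cases, at a nearly minimax rate and with all coefficients unknown (Theorem 4.1). The key step is a statistic that is valid under two different models at once (Theorem 4.2).
- We prove a superpolynomial separation between multi-label and multi-task data (Theorem 4.3).
- We characterize the minimax error for all known event rates and similarities (Theorem 4.4), and show that a common event can be too common (Theorem 4.5).

Section 2 gives the model and earlier work, Section 3 the method, and Section 4 the results. All proofs are in Appendix A.

## 2 SETUP AND RELATED WORK

Each of $n$ independent, identically distributed patients has covariates $x\in\mathcal X$, unobserved risk factors $h\in\mathbb R^d$, a rare label $y_0$ and common labels $y_1,\dots,y_M$. Given $(x,h)$, the labels are independent, with

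$$P(y_j=1\mid x,h)=\sigma(\alpha_j+\theta_j^\top h),\qquad |\theta_j^\top h|\le B,\qquad 0\le j\le M. \tag{1}$$

Here $\sigma$ is the sigmoid and $B\ge1$. **The joint law of $(x,h)$ is otherwise arbitrary.** The model of Lanners et al. [2024] corresponds to $h$ being a function of $x$. We call $(\alpha_j,\theta_j)$ the *head* of event $j$. Only $x$ is available at prediction time.

Let $\pi_j=\sigma(\alpha_j)$, $o_j=e^{\alpha_j}$ and $n_j=n\pi_j$. The expected number of cases of event $j$ is within a factor $e^B$ of $n_j$. We assume $\pi_0\le1/4$. A patient's relative risk of the rare event is $\psi(\theta_0^\top h)\in[e^{-B},e^B]$, where

$$\psi=\psi_{o_0},\qquad \psi_o(z)=\frac{(1+o)e^z}{1+oe^z}.$$

Let $\mathcal F$ be any class of scores $f:\mathcal X\to\mathbb R$. Let $\mathcal A$ consist of $\mathcal X$ and all sets $\{f>t\}$ and $\{f\ge t\}$, and let $V\ge2$ be its VC dimension. The *regret* of an estimator $\hat f$ is

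$$\mathbb E\Big[\sup_{f\in\mathcal F}\mathrm{AUC}(f)-\mathrm{AUC}(\hat f)\Big],$$

where AUC refers to $y_0$ and ties count one half. Our lower bounds allow $\hat f\notin\mathcal F$. We make the usual measurability assumptions. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $B$.

### 2.1 RARE EVENTS & AUXILIARY OUTCOMES

Besides CET, Faletto and Bien [2023] shrink toward proportional odds, Liang et al. [2020] calibrate a linear rule learned from auxiliary outcomes, and Yin et al. [2025] use reduced-rank models of concurrent diagnoses. These methods share information through a fitted function of the covariates.

### 2.2 MULTI-LABEL AND MULTI-TASK LEARNING

The closest guarantees are those of Tripuraneni et al. [2020] and Du et al. [2021]. With diverse source tasks, the target needs only enough data to fit its own head. They require the true representation to belong to a class of bounded complexity. Baxter [2000] and Maurer et al. [2016] allow misspecification, but they bound an average over randomly drawn tasks, with an error that decays polynomially in the number of tasks. Our guarantee holds for a fixed target and involves no representation class.

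### 2.3 OTHER APPROACHES

The surrogate index [Athey et al., 2019] requires the surrogates to screen off the outcome, which generally fails in Equation 1. Xia and Wainwright [2024] train on imputed responses and incur the error of the imputation model. Our synthetic labels are approximate versions of the bridge functions of Miao et al. [2018].

In panel econometrics, average effects can be bounded or estimated with an error exponentially small in the panel length [Chernozhukov et al., 2013, Davezies et al., 2021, Beyhum et al., 2026]; see also Dhaene and Weidner [2023]. Lemma A.2 is a tool of this kind with constants free of $d$. It uses complex noise to cancel bias, an idea of Stefanski [1989]. Our problem needs more than such a tool, because the heads are unknown and may be unidentifiable.

## 3 LEARNING FROM SYNTHETIC CASES

### 3.1 SYNTHETIC LABELS

Write $\mathbb E_h$ for expectation given $h$. A *synthetic label* is a statistic $\varphi(y)$ with $\mathbb E_h\varphi\approx\psi(\theta_0^\top h)$ for every admissible $h$. Weighting patients by $\varphi$ then reproduces the covariate distribution of the rare cases, whatever the law of $(x,h)$. The choice $y_0/\pi_0$ is unbiased but has variance of order $1/\pi_0$. We would like bounded variance.

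### 3.2 INFORMATIVE PANELS

Call the model *$\Lambda$-informative* if $|\alpha_j|\le B$ for $j\ge1$, the matrix $J=\sum_{j\ge1}\theta_j\theta_j^\top$ is nonsingular, and

$$\theta_j^\top J^{-1}\theta_j\le1/\Lambda\qquad\text{for all }0\le j\le M.$$

This is a task diversity condition. For example, if $\|\theta_0\|\le1$, then $M\ge Cd$ uniformly random unit vectors give $\Lambda=M/(2d)$ with high probability. No individual common event has to resemble the rare one.

After a linear change of the coordinates of $h$, we have $J=\Lambda I$ and $\|\theta_j\|\le1$ for all $j$. A collection $\Theta=(\alpha_j,\theta_j)_{j=1}^M$ in this form is a *normalized panel*. Let $H(\Theta)=\{h:|\theta_j^\top h|\le B\text{ for }j\ge1\}$. For $\Lambda\ge1$, its points have norm at most $B\sqrt M$.

### 3.3 METHOD IMPLEMENTATION

Fix $\varepsilon\in(0,1/2)$ and set

$$L=\log(M/\varepsilon),\qquad \Lambda=C_0L^2, \tag{2}$$

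with $C_0$ a large constant. All nets below have mesh $\varepsilon/M^2$ and lie in the sets they cover. Let $\mathcal N$ be a net of normalized panels. Theorem 4.2 supplies two bounded statistics of the common labels for each pair of panels and each $(o,\theta_0)$ with $o\in[0,1]$, $\|\theta_0\|\le1$. Let $\mathcal T$ collect these over $\mathcal N^2$ and a net of $(o,\theta_0)$. Then $\log|\mathcal T|\le CMdL$.

Split the patients into two halves. Write $\operatorname{avg}_i$ for an average over the first half, and $[z]$ for the truncation of $z$ to $[-B-1,B+1]$.

1. **Fit the common labels.** Choose $\hat\Theta\in\mathcal N$ and one score $\hat h_i\in H(\hat\Theta)$ per patient to minimize
$$\max_{g\in\mathcal T}\ \sup_{A\in\mathcal A}\Big|\operatorname{avg}_i 1_A(x_i)\big(g(y_i)-\mathbb E^{\hat\Theta}_{\hat h_i}g\big)\Big|. \tag{3}$$
2. **Fit the rare head.** Take a net of triples with $o\in[0,1]$, $|\beta|\le2B\sqrt M$, $\|\theta\|\le2$. The $k$-th triple defines a distribution $Q_k$ on the first half, with weights proportional to $\psi_o([\beta+\theta^\top\hat h_i])$. For each pair $k,l$, pick $A_{kl}\in\mathcal A$ maximizing $|Q_k(A)-Q_l(A)|$. Let $\hat Q$ be the candidate closest, uniformly over these sets, to the empirical distribution of the rare cases in the second half.
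3. **Train.** Return the $f\in\mathcal F$ with the largest AUC for $\hat Q$ against the observed controls.

Step 2 is the minimum distance rule of Yatracos [1985]. If a required group of patients is empty, use any distribution in its place.

## 4 THEORETICAL RESULTS

### 4.1 MINIMAX RATE WITH UNKNOWN HEADS

**Theorem 4.1** (Rare Case Complexity). *Let $L$ and $\Lambda$ be as in Equation 2. On every $\Lambda$-informative model, the estimator of Section 3.3 has regret at most*

$$C\left(\sqrt{\frac{V+MdL}{n}}+\sqrt{\frac{dL}{n_0}}+\varepsilon\right). \tag{4}$$

*Conversely, let $d\ge2$ and $M\ge d\lceil\Lambda\rceil$. For every $\mathcal F$, $\pi_0$ and estimator, some $\Lambda$-informative model gives regret at least*

$$c\min\left\{1,\ \sqrt{V/n}+\sqrt{\min(d,V)/n_0}\right\}.$$

Without common events, the minimax regret is of order $\min\{1,\sqrt{V/n_0}\}$. Equation 4 divides $V$ by the number of patients instead. With $\varepsilon=n^{-1/2}$ and $V\ge Md$, the two bounds agree up to logarithms.

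With diverse heads, $M=O(d\log^2(d/\varepsilon))$ events suffice, and $d$ are needed merely to span the risk factors. So few labels locate an individual patient's log-odds only to within about $1/L$, which is far larger than $\varepsilon$. The method therefore cannot rely on recovering $h$. It does not recover the heads either. The next theorem shows that any panel that fits the data is good enough.

**Theorem 4.2** (Doubly Valid Labels). *Let $\Theta,\tilde\Theta$ be any two normalized panels, with $\Lambda$ as in Equation 2. Let $\|\theta_0\|\le1$ and $o\in[0,1]$. There are an affine function $\lambda(\tilde h)=\beta+\tilde\theta_0^\top\tilde h$ with $|\beta|\le2B\sqrt M$ and $\|\tilde\theta_0\|\le2$, and statistics $\varphi:\{0,1\}^M\to[-C,C]$ and $\rho:\{0,1\}^M\to[0,1]$, with the following properties. For all $h\in H(\Theta)$ with $|\theta_0^\top h|\le B$,*

$$\big|\mathbb E^\Theta_h\varphi-\psi_o(\theta_0^\top h)\big|\le\varepsilon,\qquad \mathbb E_h^\Theta\rho\le\varepsilon. \tag{5}$$

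*For all $\tilde h\in H(\tilde\Theta)$,*

$$\big|\mathbb E^{\tilde\Theta}_{\tilde h}\varphi-\psi_o([\lambda(\tilde h)])\big|\le\varepsilon+C\,\mathbb E^{\tilde\Theta}_{\tilde h}\rho. \tag{6}$$

The two panels need not be close. The single statistic $\varphi$ is a synthetic label under both, while $\rho$ detects fitted patients whose risk is out of range. This resembles double robustness in missing data problems [Robins et al., 1994].

### 4.2 CO-OCCURRENCE IS NECESSARY

In a study of *order $r$*, each patient has at most $r$ prespecified common events recorded. The rare label is recorded on $n$ patients, and any number of further patients may be added without it. Multi-task data have order one.

**Theorem 4.3** (Multi-Label vs. Multi-Task). *Suppose $n_0\le V$. Both statements concern the worst-case law of $(x,h)$ and hold even when all heads are known.*

*(a) Let $r,k\ge1$ and $2(M+1)^r\le\binom dk$. Put $\tau=c/(k\sqrt{\log d})$. For every normalized panel there is a unit vector $\theta_0$ such that, if $\pi_0\le\tau^k/100$, every estimator in every study of order $r$ has regret at least $c\tau^k$.*

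*(b) For every $d$ and integer $\Lambda\ge1$, there are $\Lambda$-informative heads with $M=d\Lambda$ for which every estimator has regret at least $c^\Lambda$, even with all labels recorded.*

Consider reaching regret $1/d$ with fewer than $V$ rare cases, for large $V$. Theorem 4.1 does this with $O(d\log^2d)$ events. By part (a), a study of any fixed order needs $d^{\Omega(\log d/\log\log d)}$ events. For regret $\exp(-d^{1/3})$, the two counts are $O(d^{5/3})$ and $\exp(\Omega(d^{1/3}))$. Part (b) shows that $\Lambda$ must grow at least like $\log(1/\varepsilon)$.

The hard instances in part (a) share the law of $(x,y_j)$ for each common event. They therefore give the same population value to the common event terms of any loss that is a sum over labels, including the CET objective.

### 4.3 THE VALUE OF AN ARBITRARY SET OF EVENTS

We now drop the informativeness condition and treat the heads as known. Without loss of generality they span $\mathbb R^d$, so $H_0=\{h:|\theta_j^\top h|\le B,\ 0\le j\le M\}$ is compact. Let $R^*$ be the minimax regret over laws of $(x,h)$, and define

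$$K(t)=\inf_{\varphi:\{0,1\}^{M+1}\to\mathbb R}\Big\{\sup_{h\in H_0}\big|\mathbb E_h\varphi-\psi(\theta_0^\top h)\big|+t\sup_{h\in H_0}(\mathbb E_h\varphi^2)^{1/2}\Big\}.$$

**Theorem 4.4** (Value of Common Events). *If $V\le n$ and $\theta_0^\top h=1$ for some $h\in H_0$, then $R^*\asymp K(\sqrt{V/n})$.*

Thus training on the best synthetic label is optimal up to a constant, for all event rates and similarities. The proof adapts a duality argument of Polyanskiy and Wu [2019]. We next solve the two-event setting most favorable to tethering.

**Theorem 4.5** (One Perfectly Similar Event). *Let $M=d=1$, $\theta_0=\theta_1=1$, $2\pi_0\le\pi_1\le1/2$ and $V\le n$. Then*

$$R^*\asymp\min\Big\{1,\sqrt{V/n_1}\Big\}+\min\Big\{\pi_1,\sqrt{\pi_1V/n_0}\Big\}.$$

For large $n$, this is of order $\sqrt{(V/n)(1/\pi_1+\pi_1/\pi_0)}$, which is smallest at $\pi_1\asymp\sqrt{\pi_0}$. If $\pi_1$ is of constant order, the common event improves the rate by only a constant factor, although the two events rank all risk profiles identically.

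## 5 CONCLUSION

Common events can substitute for rare cases even when their shared risk factors cannot be learned from the covariates. It suffices to record a diverse panel on the same patients and to use its joint distribution.

**Choosing Surrogate Events.** A single surrogate is most useful at an intermediate prevalence. For a panel, what matters is that the heads together cover the rare head. Given $P$ proposed panels of $M$ events, of which one is informative, one can run Step 1 on each and pool the candidates in Step 2. The same proof then adds only $C\sqrt{\log P/n_0}$ to Equation 4.

**Limitations & Future Work.** The estimator searches exponentially large nets, so Theorem 4.1 concerns sample size and not running time. The constants are not optimized, and we report no experiments. The logistic form and conditional independence in Equation 1 remain assumptions. Most of the lower bounds use risk factors that are not determined by $x$. Finally, a gap remains between the necessary $\Lambda\gtrsim\log(1/\varepsilon)$ and the sufficient $\Lambda\gtrsim\log^2(M/\varepsilon)$.

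## References

S. Athey, R. Chetty, G. Imbens, and H. Kang. The surrogate index. NBER Working Paper 26463, 2019.

A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 1993.

J. Baxter. A model of inductive bias learning. *JAIR*, 2000.

J. Beyhum, G. Dhaene, C. Pakel, and M. Weidner. Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037, 2026.

V. Chernozhukov, I. Fernández-Val, J. Hahn, and W. Newey. Average and quantile effects in nonseparable panel models. *Econometrica*, 2013.

L. Davezies, X. D'Haultfœuille, and L. Laage. Identification and estimation of average marginal effects in fixed effects logit models. arXiv:2105.00879, 2021.

G. Dhaene and M. Weidner. Approximate functional differencing. arXiv:2301.13736, 2023.

S. Du, W. Hu, S. Kakade, J. Lee, and Q. Lei. Few-shot learning via learning the representation, provably. *ICLR*, 2021.

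G. Faletto and J. Bien. Predicting rare events by shrinking towards proportional odds. arXiv:2305.18700, 2023.

Q. Lanners, Q. Weng, M.-L. Meng, and M. Engelhard. Common event tethering to improve prediction of rare clinical events. *UAI*, 2024.

M. Liang, J. Park, Q. Lu, and X. Zhong. Robust and flexible learning of a high-dimensional classification rule using auxiliary outcomes. arXiv:2011.05493, 2020.

A. Maurer, M. Pontil, and B. Romera-Paredes. The benefit of multitask representation learning. *JMLR*, 2016.

W. Miao, Z. Geng, and E. Tchetgen Tchetgen. Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*, 2018.

G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Mathematics* 1206, 1986.

Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.

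G. Rasch. *Probabilistic Models for Some Intelligence and Attainment Tests*. 1960.

J. Robins, A. Rotnitzky, and L. Zhao. Estimation of regression coefficients when some regressors are not always observed. *JASA*, 1994.

L. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Communications in Statistics: Theory and Methods*, 1989.

N. Tripuraneni, M. Jordan, and C. Jin. On the theory of transfer learning: The importance of task diversity. *NeurIPS*, 2020.

J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

H. Wang. Logistic regression for massive data with rare events. *ICML*, 2020.

E. Xia and M. Wainwright. Prediction aided by surrogate training. arXiv:2412.09364, 2024.

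Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 1985.

X. Yin, S. Sacco, R. Aseltine, F. Wang, and K. Chen. Salvaging forbidden treasure in medical data: Utilizing surrogate outcomes and single records for rare event modeling. arXiv:2501.15079, 2025.

## A PROOFS FOR THEOREMS IN SECTION 4

We use three standard facts.

**(F1)** For any function $w$ of a patient's variables,
$$\mathbb E\sup_{A\in\mathcal A}\Big|\frac1n\sum_iw_i1_A(x_i)-\mathbb Ew1_A(x)\Big|\le C\sqrt{V\,\mathbb Ew^2/n}$$
[van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1].

**(F2)** An integrable, locally Lipschitz function $F$ of a standard Gaussian vector satisfies $\|F-\mathbb EF\|_q\le C\sqrt q\,\big\|\,|\nabla F|\,\big\|_q$ for $q\ge2$ [Pisier, 1986].

**(F3)** Let $X=\sum_jX_j$ be a sum of independent positive semidefinite $d\times d$ matrices. For $s>0$,
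$$P(\|X\|\ge a)\le e^{-sa}\operatorname{tr}\exp\sum_j\log\mathbb Ee^{sX_j}.$$
If $\|X_j\|\le1$ and $\mu_-I\preceq\mathbb EX\preceq\mu_+I$, then $P(\lambda_{\min}(X)\le\mu_-/2)\le de^{-\mu_-/8}$ and $P(\|X\|\ge2\mu_+)\le de^{-\mu_+/3}$ [Tropp, 2012].

Let $Q$ and $P_c$ be the laws of $x$ among cases and controls, and let $\|\nu\|_{\mathcal A}=\sup_{A\in\mathcal A}|\nu(A)|$. Put
$$\mu(A)=\mathbb E\,\psi(\theta_0^\top h)1_A(x)=\mu(\mathcal X)Q(A).$$
The AUC is the integral of $1\{f(x)>f(x')\}+\frac121\{f(x)=f(x')\}$ against $Q\otimes P_c$. In each argument, this integrand is an average of indicators of sets in $\mathcal A$ or their complements. So if $\hat f$ maximizes its integral against $\hat\mu\otimes\hat P_c$, where $\hat\mu$ is a signed measure and $\hat P_c$ is the empirical control law, then

$$\text{regret}\le2e^B\,\mathbb E\|\hat\mu-\mu\|_{\mathcal A}+2\,\mathbb E\|\hat P_c-P_c\|_{\mathcal A}\le C\,\mathbb E\|\hat\mu-\mu\|_{\mathcal A}+C\sqrt{V/n}. \tag{7}$$

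The same holds with $\hat Q,Q$ in place of $\hat\mu,\mu$. For lower bounds we use a version of Assouad's argument.

**Lemma A.1.** *(a) Let $x$ be uniform on $V'\ge2$ points shattered by $\mathcal A$. Consider models indexed by $s\in\{\pm1\}^{V'}$ in which the law of the labels given $x$ depends on $s$ only through $s_x$, and $P(y_0=1\mid x)=p_*+s_x\Delta\pi_0\le e^B\pi_0$. Suppose that, for each $x$, the $\chi^2$ divergences between the recorded label laws for $s_x=\pm1$ sum over patients to at most $V'/8$. Then the worst-case regret is at least $c\Delta$.*

*(b) Let $G_\pm$ be admissible laws of $h$ with gap $\Delta=|\int\psi(\theta_0^\top h)\,d(G_+-G_-)|$. Let $P_\pm$ be the induced laws of a patient's recorded labels, and let*
$$\mathcal I=\sum_{\text{patients}}\sum_y\frac{(P_+(y)-P_-(y))^2}{P_+(y)+P_-(y)}\le\sum_{\text{patients}}\|P_+-P_-\|_1.$$
*Then the worst-case regret is at least $c\Delta\min\{1,\sqrt{V/\mathcal I}\}$. If each patient's recorded common labels have the same law under $G_\pm$, then $\mathcal I\le Cn_0$.*

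*Proof.* (a) Write $p(x)=P(y_0=1\mid x)$ and $\bar p=\mathbb Ep(x)$. For independent $x,x'$,
$$\mathrm{AUC}(f)-\frac12=\frac{\mathbb E\,(p(x)-p(x'))\operatorname{sgn}(f(x)-f(x'))}{4\bar p(1-\bar p)}.$$
Some $f\in\mathcal F$ ranks $\{s_x=1\}$ above its complement. Hence the regret is at least
$$c\Delta\,\mathbb E\big[\,|s_x-s_{x'}|-(s_x-s_{x'})\operatorname{sgn}(\hat f(x)-\hat f(x'))\big].$$
Flipping one sign changes the law of the data by at most $1/8$ in Kullback–Leibler divergence, and so by at most $1/4$ in total variation. For uniform $s$ and $x\ne x'$, the bracket therefore has mean at least $1-\frac14-\frac14$. Also $P(x\neq x')\ge1/2$.

(b) Given $x$, draw $h$ from $\frac12(G_++G_-)+\frac12s_xa(G_+-G_-)$, where $a=\min\{\frac12,\sqrt{V/(32\mathcal I)}\}$. The $\chi^2$ divergences sum to at most $4a^2\mathcal I\le V/8$, so part (a) applies. For the last claim, patients without $y_0$ contribute zero. For the others, $P_+-P_-$ takes opposite values at $y_0=0$ and $y_0=1$, so $\|P_+-P_-\|_1\le2P_+(y_0=1)+2P_-(y_0=1)\le C\pi_0$. $\square$

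### A.1 PROOF OF THEOREM 4.1

*Upper bound.* We use Theorem 4.2, which is proved in Section A.2. Work in normalized coordinates. Let $\bar\Theta$ and $(\bar o,\bar\theta_0)$ be net points nearest to the truth, and put $\bar h_i=h_i/(1+\varepsilon M^{-3/2})$. Since $\|h_i\|\le B\sqrt M$, we have $\bar h_i\in H(\bar\Theta)$ and $|\bar\theta_0^\top\bar h_i|\le B$. This rounding moves each common logit by at most $C\varepsilon/M$. It therefore moves the law of the common labels by at most $C\varepsilon$ in total variation. It moves the relative risk by at most $C\varepsilon$ as well.

Let $Z$ be the value of Equation 3 at the true panel and the true $h_i$. By (F1), the bounded differences inequality and a union bound over $\mathcal T$,
$$\mathbb EZ\le C\sqrt{(V+MdL)/n}.$$
Equation 3 is at most $Z+C\varepsilon$ at $(\bar\Theta,\bar h_i)$, and hence also at the minimizer. Thus, for all $g\in\mathcal T$ and $A\in\mathcal A$,
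$$\Big|\operatorname{avg}_i1_A(x_i)\big(\mathbb E^{\bar\Theta}_{\bar h_i}g-\mathbb E^{\hat\Theta}_{\hat h_i}g\big)\Big|\le2Z+C\varepsilon.$$

Take $\varphi,\rho,\lambda$ from Theorem 4.2 for $(\bar\Theta,\hat\Theta,\bar o,\bar\theta_0)$. With $g=\rho$ and $A=\mathcal X$, Equation 5 gives $\operatorname{avg}_i\mathbb E^{\hat\Theta}_{\hat h_i}\rho\le2Z+C\varepsilon$. With $g=\varphi$, Equations 5 and 6 then give
$$\sup_{A\in\mathcal A}\Big|\operatorname{avg}_i1_A(x_i)\big(\psi_{\bar o}([\lambda(\hat h_i)])-\psi(\theta_0^\top h_i)\big)\Big|\le C(Z+\varepsilon).$$
Round $(\bar o,\lambda)$ to the net of Step 2, apply (F1) to $w=\psi(\theta_0^\top h)$, and normalize using $\mu(\mathcal X)\ge e^{-B}$. This yields a candidate $Q_*$ with
$$\mathbb E\|Q_*-Q\|_{\mathcal A}\le C\sqrt{(V+MdL)/n}+C\varepsilon.$$

Let $Z_0$ be the largest error, over the sets $A_{kl}$, of the empirical case law of the second half. The distance $\|\hat Q-Q_*\|_{\mathcal A}$ is attained on one of these sets, so by the choice of $\hat Q$ it is at most $2(\|Q_*-Q\|_{\mathcal A}+Z_0)$. Hence
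$$\|\hat Q-Q\|_{\mathcal A}\le3\|Q_*-Q\|_{\mathcal A}+2Z_0.$$
The sets depend only on the first half, and there are at most $e^{CdL}$ of them. The number of cases in the second half is binomial with mean at least $cn_0$. Conditioning on this number and applying Hoeffding's inequality gives $\mathbb EZ_0\le C\sqrt{dL/n_0}$. Equation 7 completes the bound.

*Lower bound.* Set $\alpha_j=0$ for $j\ge1$. Use $\lceil\Lambda\rceil$ copies of each coordinate vector $e_i$ as common slopes, and set any remaining slopes to zero. Every $\|\theta_0\|\le1$ then gives a $\Lambda$-informative model. Lemma A.1(b), with $\theta_0=e_1$ and point masses at $\pm e_1$, gives $c\min\{1,\sqrt{V/n}\}$.

Next let $V'$ be the largest power of two not exceeding $\min(d,V)$. Let $h(x)$ be row $x$ of a $V'\times V'$ Hadamard matrix, padded with zeros. For $a\le1$, put $\theta_0=(a/V')\sum_xs_xh(x)$. Then $\|\theta_0\|=a$ and $\theta_0^\top h(x)=as_x$. The law of the common labels does not depend on $s$, so the $\chi^2$ divergences sum to at most $Cn_0a^2$. Apply Lemma A.1(a) with $a=c\min\{1,\sqrt{V'/n_0}\}$. $\square$

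### A.2 PROOF OF THEOREM 4.2

We first construct, for a single panel, a complex vector that behaves like $h$ under holomorphic functions. Products $\theta^\top u$ are bilinear.

**Lemma A.2.** *There is $\delta=\delta(B)\in(0,\frac12]$ such that the following holds for each $a>0$ and some $C_1=C_1(B,a)$. Let $\Theta$ be a normalized panel. Let $D_1,\dots,D_T$ be disjoint sets of common events with*
$$\tfrac b2I\preceq\sum_{j\in D_t}\theta_j\theta_j^\top\preceq2bI,\qquad b,T\ge C_1\log(M/\varepsilon). \tag{8}$$
*There is a vector $u\in\mathbb C^d$, computed from $\Theta$, the labels in these sets and independent noise, with the following property. Let $h\in H(\Theta)$, let $v_0\in\mathbb R^d$ have norm at most $2$, and put*
$$\mathcal V=\{v_0,\theta_1,\dots,\theta_M\},\qquad\mathcal D_h=\{w\in\mathbb C^d:|v^\top(w-h)|<\delta\text{ for all }v\in\mathcal V\}.$$
*If a measurable $F:\mathbb C^d\to\mathbb C$ is holomorphic on $\mathcal D_h$ and satisfies $|F(w)-F(w')|\le1+\|w-w'\|$ everywhere, then $|\mathbb E_hF(u)-F(h)|\le\varepsilon$. If $F$ is also $1$-Lipschitz, then $P_h(|F(u)-F(h)|>a)\le\varepsilon$.*

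*Proof.* Let $\Pi$ be the nearest-point projection onto the rectangle
$$\mathcal R=\{z\in\mathbb C:|\operatorname{Re}z|\le2B+2,\ |\operatorname{Im}z|\le\delta\}.$$
For $z,z'\in\mathcal R$, let $\kappa(z,z')$ be the average of $\sigma'$ over the segment joining them, so that $\sigma(z)-\sigma(z')=\kappa(z,z')(z-z')$. From $\sigma'(z)=1/(4\cosh^2(z/2))$ we get $|\arg\sigma'(z)|\le|\operatorname{Im}z|$, and hence
$$\operatorname{Re}\kappa\ge c_0,\qquad|\kappa|\le1,\qquad|\operatorname{Im}\kappa|\le\delta,$$
with $c_0\in(0,1)$ depending only on $B$.

Draw independent standard exponentials $E_j$ and independent multipliers $\omega_j=8R_je^{i\vartheta_j}$. Here $R_j$ is uniform on $[0,1]$, and $\vartheta_j$ independently has density $(2+\cos\vartheta)/(4\pi)$ on $[-\pi,\pi]$. Then $\mathbb E\omega_j=1$ and $\mathbb E\omega_j^k=0$ for $k\ge2$. Let $\eta=\gamma/b$ for a small constant $\gamma$. Define $u_0=0$, $u_t=\Phi_t(u_{t-1})$ and $u=u_T$, where
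$$\Phi_t(w)=w+\eta\sum_{j\in D_t}\big\{\omega_jy_j-E_j\sigma(\Pi z_j)-(z_j-\Pi z_j)\big\}\theta_j,\qquad z_j=\alpha_j+\theta_j^\top w.$$
Write $p_j=\sigma(\alpha_j+\theta_j^\top h)\ge c$. Note that $d,T\le M$.

*Step 1: contraction.* For $z,z'\in\mathbb C$, put $\Delta=z-z'$, $\Delta_1=\Pi z-\Pi z'$ and $\Delta_2=\Delta-\Delta_1$. Each $\Delta_i$ satisfies $|\Delta_i|\le|\Delta|$ and $\operatorname{Re}(\Delta_i\bar\Delta)\ge0$, and the two real parts sum to $|\Delta|^2$. With $\kappa=\kappa(\Pi z,\Pi z')$, it follows that
$$\operatorname{Re}\big[(E_j\kappa\Delta_1+\Delta_2)\bar\Delta\big]\ge\big(c_0\min(E_j,1)-\delta E_j\big)|\Delta|^2,\qquad|E_j\kappa\Delta_1+\Delta_2|\le(1+E_j)|\Delta|.$$
Define
$$m_t^+=\frac1b\Big\|\sum_{j\in D_t}(1+E_j)\theta_j\theta_j^\top\Big\|,\qquad m_t^-=\frac1b\lambda_{\min}\Big(\sum_{j\in D_t}\min(E_j,1)\theta_j\theta_j^\top\Big).$$
Expanding the square and using Cauchy–Schwarz shows that $\Phi_t$ is $\ell_t$-Lipschitz, where
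$$\ell_t^2=1-2\gamma c_0m_t^-+2\gamma\delta m_t^++\gamma^2(m_t^+)^2\le(1+m_t^+)^2.$$
By (F3), $P(m_t^-<1/8)\le de^{-cb}$. Since $\|\theta_j\|\le1$,
$$\log\mathbb Ee^{(1+E_j)\theta_j\theta_j^\top/2}\preceq(2\sqrt e-1)\theta_j\theta_j^\top,$$
so (F3) also gives $P(m_t^+>x)\le de^{5b-xb/2}$. In particular, $\|m_t^+\|_q\le C$ for $q\le2b$.

Fix $\delta$ and $\gamma$ so small that $\ell_t\le1-2c_1$, for some $c_1>0$, whenever $m_t^-\ge1/8$ and $m_t^+\le13$. Then, for a small $c_2>0$,
$$\|\ell_t\|_q\le1-2c_1+Ce^{-cb/(2q)}\le1-c_1\quad(1\le q\le c_2b),\qquad P(\ell_t>1)\le e^{-cb}. \tag{9}$$

*Step 2: concentration.* Represent the inputs by independent standard Gaussians. The variable $E_j$ is half a sum of two squares. The product $\omega_jy_j$ has the law of $8(1-U_j/p_j)_+e^{i\vartheta_j}$ with $U_j$ uniform on $[0,1]$. By quantile transforms, it is a $C$-Lipschitz function of two Gaussians.

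The derivative of $u_s$ with respect to the Gaussians of block $s$ therefore has operator norm at most $C\eta(bm_s^+)^{1/2}$. For $1$-Lipschitz $F$, the Gaussian gradient of $F(u_t)$ has norm at most
$$Cb^{-1/2}\sum_{s\le t}(m_s^+)^{1/2}\prod_{s<r\le t}\ell_r.$$
By independence of the blocks and Equation 9, this has $L^q$ norm at most $Cb^{-1/2}$ for $q\le c_2b$. Apply (F2) and Markov's inequality, with $q$ a small multiple of $b$. For each fixed $a'>0$ and large enough $b$,
$$P\big(|F(u_t)-\mathbb EF(u_t)|>a'\big)\le e^{-c(a')b}. \tag{10}$$

Number the events block by block. Let $u_t^{(k)}$ be the recursion started at $h$, with the summands of the first $k$ events deleted. Equation 10 also holds for $u_t^{(k)}$. Indeed, a partly deleted block has the deterministic input $h$, so its Lipschitz constant is not used.

*Step 3: bias from the start $h$.* Call $w$ *central* if $|v^\top(w-h)|\le\delta/2$ for all $v\in\mathcal V$. The open ball of radius $\delta/4$ about a central point lies in $\mathcal D_h$. On $\mathcal D_h$ the projection is inactive, so every $\Phi_r$ is holomorphic there.

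Let event $k$ lie in block $s\le t$. Restoring it adds $\xi\theta_k$ to $u_s^{(k)}$, where $\xi=\eta(\omega_ky_k-E_kp_k)$. Thus
$$F(u_t^{(k-1)})-F(u_t^{(k)})=g(\xi),$$
where the random function $g$ is independent of $\xi$, $g(0)=0$, and $|g(\xi)|\le1+|\xi|\prod_{s<r\le t}\ell_r$.

Let $\Omega$ be the event that $\ell_r\le1$ for $s<r\le t$ and $u_r^{(k)}$ is central for $s\le r\le t$. If $F$ is linear, omit centrality at time $t$. The pair $(g,1_\Omega)$ is independent of $\xi$, and on $\Omega$ the function $g$ is holomorphic for $|\xi|<\delta/4$.

Put $x_0=\delta/(8\eta)\ge cb$. On $\Omega$, condition on $E_k=x\le x_0$ and average over $\omega_k$ and $y_k$. Since $8\eta<\delta/8$, the power series of $g$ at $-\eta p_kx$ gives the mean $g(-\eta p_kx)+\eta p_kg'(-\eta p_kx)$. Integrating over $x$,
$$\int_0^{x_0}e^{-x}\big[g(-\eta p_kx)+\eta p_kg'(-\eta p_kx)\big]dx=-e^{-x_0}g(-\eta p_kx_0).$$
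This term and the contribution of $E_k>x_0$ are $O(e^{-cb})$. Off $\Omega$, use Cauchy–Schwarz and Equation 9. Altogether,
$$|\mathbb Eg(\xi)|\le Ce^{-cb}+CP(\Omega^c)^{1/2}. \tag{11}$$

We claim that every $u_t^{(k)}$ is central except with probability $(M+1)e^{-c_3b}$, where $c_3=c(\delta/8)$ from Equation 10. This is trivial for $t=0$. Assume it at all times before $t$, and take $F(w)=v^\top w/2$ with $v\in\mathcal V$. Deleting all events leaves the recursion at $h$, so summing Equation 11 over events gives
$$|\mathbb Ev^\top(u_t^{(k)}-h)|\le CM^2e^{-cb}\le\delta/4.$$
Equation 10 and a union bound over $\mathcal V$ prove the claim at time $t$, with the same $c_3$. Summing Equation 11 for a general $F$ now gives
$$|\mathbb EF(u_T^{(0)})-F(h)|\le CM^2e^{-cb}.$$

*Step 4: the starting point.* By Equation 9, $\mathbb E\|u-u_T^{(0)}\|\le B\sqrt M(1-c_1)^T$. If $u_T^{(0)}$ is central, then $|F(u)-F(u_T^{(0)})|\le C\|u-u_T^{(0)}\|$. This follows from the Schwarz lemma at distances below $\delta/4$, and from the growth condition at larger distances. If it is not central, the growth condition adds at most $1$. Therefore
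$$|\mathbb EF(u)-F(h)|\le CM^2(e^{-cb}+e^{-cT})\le\min(\varepsilon,a/2)$$
for large $C_1$. Equation 10 with $a'=a/2$ gives the tail bound. $\square$

*Proof of Theorem 4.2.* Put $\varepsilon_1=c\varepsilon/\sqrt M$ and $T=\lceil CL\rceil$. Assign the events independently and uniformly to blocks $D_0,\dots,D_{2T}$, and let $b=\Lambda/(2T+1)$. For large $C_0$, (F3) shows that some assignment satisfies Equation 8, with $\varepsilon_1$ in place of $\varepsilon$, for every block and for both panels.

Let $u$ be the vector of Lemma A.2 for $\Theta$, built from $D_1,\dots,D_T$. Let $\tilde u$ be the vector for $\tilde\Theta$, built from $D_{T+1},\dots,D_{2T}$ with independent noise. Under either model, given the risk factors, $u$, $\tilde u$ and the labels in $D_0$ are independent. All sums below run over $j\in D_0$.

*Construction.* Put $w_j=\theta_j^\top(\sum_i\theta_i\theta_i^\top)^{-1}\theta_0$. Then $\sum w_j\theta_j=\theta_0$ and $\sum w_j^2\le2/b$. Cauchy–Schwarz gives
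$$\sum|w_j||\theta_j^\top v|\le2\|v\|,\qquad\sum|w_j||\tilde\theta_j^\top v|\le2\|v\|\qquad(v\in\mathbb C^d). \tag{12}$$
Define $\lambda(\tilde h)=\sum w_j(\tilde\alpha_j-\alpha_j+\tilde\theta_j^\top\tilde h)$. Its coefficients obey the stated bounds. Next set
$$z_j=\Pi(\alpha_j+\theta_j^\top u),\qquad\tilde z_j=\Pi(\tilde\alpha_j+\tilde\theta_j^\top\tilde u),\qquad\kappa_j=\kappa(z_j,\tilde z_j),$$
$$X=\sum w_j(z_j-\alpha_j),\qquad U=\sum w_j\frac{y_j-\sigma(z_j)}{\kappa_j},$$
$$\tilde X=\sum w_j(\tilde z_j-\alpha_j),\qquad\tilde U=\sum w_j\frac{y_j-\sigma(\tilde z_j)}{\kappa_j}.$$
The definition of $\kappa$ gives $\tilde U-U=X-\tilde X$.

The function $\Psi=\psi_o\circ\Pi$ is bounded and Lipschitz, uniformly in $o$. Let $W=(\Psi(X)-\Psi(\tilde X))/(X-\tilde X)$. When $X=\tilde X$, set $W=\psi_o'(\Pi X)$. Then $|W|\le C$. With either argument fixed anywhere in $\mathbb C$, $W$ is holomorphic in the other on the interior of $\mathcal R$. We obtain two exact identities:
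$$\zeta:=X+U=\tilde X+\tilde U,\qquad S:=\Psi(X)+WU=\Psi(\tilde X)+W\tilde U. \tag{13}$$
Also $|S|\le C\sqrt M$.

*Under $\Theta$.* Let $h\in H(\Theta)$ with $|\theta_0^\top h|\le B$. Take $v_0=\theta_0$, condition on $\tilde u$, and use the first form of $S$. Averaging over the labels in $D_0$ replaces $y_j$ by $p_j$. The resulting function of $u$ is bounded by $C\sqrt M$. It is holomorphic on $\mathcal D_h$, where $X=\theta_0^\top u$ lies in the interior of $\mathcal R$. At $u=h$ it equals $\psi_o(\theta_0^\top h)$. By Lemma A.2,
$$|\mathbb E_hS-\psi_o(\theta_0^\top h)|\le C\sqrt M\varepsilon_1.$$

Now write
$$U=\sum w_j\frac{y_j-p_j}{\kappa_j}+\sum w_j\frac{p_j-\sigma(z_j)}{\kappa_j}.$$
By Hoeffding's inequality given $u$ and $\tilde u$, the first sum exceeds $1/16$ in modulus with probability at most $4e^{-cb}$. The second sum is a $C$-Lipschitz function of $u$ by Equation 12. It is holomorphic on $\mathcal D_h$ and vanishes at $h$. The same is true of $X-\theta_0^\top h$. Lemma A.2, with $a$ a small constant, shows that outside an event of probability $C\varepsilon_1$,
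$$|U|\le\tfrac18,\qquad|\zeta-\theta_0^\top h|\le\tfrac14,\qquad|S|\le C.$$

*Under $\tilde\Theta$.* Take $v_0=\tilde\theta_0$, condition on $u$, and use the second forms in Equation 13. For every $\tilde h\in H(\tilde\Theta)$, the same argument gives $|\zeta-\lambda(\tilde h)|\le\frac14$ and $|S|\le C$, outside an event of probability $C\varepsilon_1$. If also $|\lambda(\tilde h)|\le B+1$, then $\tilde X$ lies in the interior of $\mathcal R$ on $\mathcal D_{\tilde h}$, and so
$$|\mathbb E_{\tilde h}S-\psi_o(\lambda(\tilde h))|\le C\sqrt M\varepsilon_1.$$

*Conclusion.* Truncate $\operatorname{Re}S$ to $[-C,C]$, which changes these means by at most $C\sqrt M\varepsilon_1$. Let $\varphi(y)$ be its average over the auxiliary noise, and let $\rho(y)=P(|\zeta|>B+\frac12\mid y)$. Equation 5 follows, as does Equation 6 when $|\lambda(\tilde h)|\le B+1$. In the remaining case $\mathbb E_{\tilde h}\rho\ge1/2$, and Equation 6 holds because its left side is bounded. $\square$

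### A.3 PROOF OF THEOREM 4.3

(a) We use a dimension count like that of Barron [1993]. Let $\mathcal W$ be the span of the products $\prod_{j\in D}\sigma(\alpha_j+\theta_j^\top h)$ over sets $D$ of at most $r$ common events. It contains the constants and has dimension at most $(M+1)^r\le\frac12\binom dk$.

Let $h=\tau\sqrt k\,\chi$ with $\chi$ uniform on $\{\pm1\}^d$, and let $\mathcal K$ be the set of such $h$ with $\max_{j\ge1}|\theta_j^\top h|\le1$. We have $2M\le d^k$ and $\tau\ge cd^{-3/2}$. For small $c$, Hoeffding's inequality therefore gives
$$P(\mathcal K^c)\le2Me^{-1/(2k\tau^2)}\le\big(\tau^k/(4e)\big)^2.$$

For a $k$-subset $S$ of the coordinates, let $\theta_S=1_S/\sqrt k$. Then $|\theta_S^\top h|\le k\tau\le1$. The degree-$k$ Walsh component of $e^{\theta_S^\top h}$ is $(\sinh\tau)^k\prod_{i\in S}\chi_i$. These $\binom dk$ monomials are orthonormal. The degree-$k$ components of $\{w1_{\mathcal K}:w\in\mathcal W\}$ form a space of at most half that dimension, so some monomial lies at distance at least $1/\sqrt2$ from it. Let $\theta_0$ be the corresponding $\theta_S$. For every $w\in\mathcal W$,
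$$\max_{\mathcal K}|e^{\theta_0^\top h}-w|\ge\tau^k/\sqrt2-eP(\mathcal K^c)^{1/2}\ge\tau^k/3.$$

Since $|\psi(z)-e^z|\le7\pi_0$ on $[-1,1]$, the function $\psi(\theta_0^\top h)$ is at uniform distance at least $\tau^k/4$ from $\mathcal W$ on $\mathcal K$. By duality, some signed measure $\nu$ on $\mathcal K$ of norm one annihilates $\mathcal W$ and has $\int\psi(\theta_0^\top h)\,d\nu\ge\tau^k/4$. The probability measures $G_\pm=2\nu_\pm$ have gap at least $\tau^k/2$, and they give the same law to any $r$ common labels. Lemma A.1(b) applies with $\mathcal I\le Cn_0\le CV$.

(b) Use $\Lambda$ copies of each coordinate vector, zero common intercepts, $\theta_0=e_1$, and $h$ on the first axis. The law of the common labels depends only on the first $\Lambda$ moments of $p=\sigma(h_1)$. As a function of $p$, the relative risk is $(1+o_0)p/(1-(1-o_0)p)$, whose $k$-th derivative is at least $k!\,2^{-k}$.

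Take $k=\Lambda+1$. Let $G_+$ and $G_-$ put mass $2^{1-k}\binom ki$ at $p=\frac12+\frac i{5k}$, for even and odd $i\le k$ respectively. These points have $|h_1|\le1$. The first $\Lambda$ moments agree. By the mean value theorem for finite differences, the gap is at least $k!/(20k)^k\ge(20e)^{-k}$. Apply Lemma A.1(b). $\square$

### A.4 PROOFS OF THEOREMS 4.4 AND 4.5

*Proof of Theorem 4.4.* Let $t=\sqrt{V/n}\le1$, and note that $K(t)\ge e^{-B}t$. For the upper bound, apply (F1) and Equation 7 to $\hat\mu(A)=n^{-1}\sum_i\varphi(y_i)1_A(x_i)$.

For the lower bound, let $P_\nu$ denote the signed label law induced by a signed measure $\nu$ on $H_0$. Then
$$K(t)=\inf_\varphi\ \max_{\|\nu\|\le1,\ G}\Big\{\int\big(\psi(\theta_0^\top h)-\mathbb E_h\varphi\big)d\nu+t\Big(\sum_yP_G(y)\varphi(y)^2\Big)^{1/2}\Big\},$$
where $G$ ranges over probability measures on $H_0$. The expression is continuous and convex in $\varphi$. It is continuous and concave in $(\nu,G)$, on a weak-$*$ compact convex set. By Sion's minimax theorem we may exchange the infimum and the maximum.

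The inner infimum then equals $\int\psi(\theta_0^\top h)\,d\nu$ if $\sum_yP_\nu(y)^2/P_G(y)\le t^2$, and equals $-\infty$ otherwise. So some $(\nu,G)$ satisfies this constraint and attains $K(t)$. Cauchy–Schwarz gives $|\nu(H_0)|\le t$. Put
$$\nu_0=\nu-\nu(H_0)G,\qquad G_\pm=\frac{G+|\nu_0|\pm\nu_0}{1+\|\nu_0\|}.$$
Then $\|\nu_0\|\le2$ and $\sum_yP_{\nu_0}(y)^2/P_G(y)\le t^2$. The probability measures $G_\pm$ have gap at least $\frac23(K(t)-e^Bt)$, and $\mathcal I\le2nt^2=2V$. Lemma A.1(b) gives $R^*\ge c(K(t)-e^Bt)$. Applied to point masses at $\pm h$ with $\theta_0^\top h=1$, it also gives $R^*\ge ct$. Together these imply $R^*\ge cK(t)$. $\square$

*Proof of Theorem 4.5.* For the upper bound, apply Theorem 4.4 with $\varphi=0$ and with
$$\varphi_a=(1+o_0)\frac{y_1}{o_1},\qquad\varphi_b=(1+o_0)\Big(\frac{y_0y_1}{o_0}+\frac{(1-y_0)y_1}{o_1}\Big).$$
The label $\varphi_a$ has bias at most $C\pi_1$ and second moment at most $C/\pi_1$. The label $\varphi_b$ has second moment at most $C(\pi_1/\pi_0+1/\pi_1)$. It is exactly unbiased, by the identity [Rasch, 1960]
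$$P_h(y_0=1,y_1=0)=\frac{o_0}{o_1}P_h(y_0=0,y_1=1). \tag{14}$$

For the lower bound, point masses at $h=\pm1$ have gap at least $c$ and $\|P_+-P_-\|_1\le C\pi_1$. Lemma A.1(b) gives the first term.

For the second term, let $v=\sigma(\alpha_1+h)/o_1$. Then
$$\psi(h)=\frac{(1+o_0)v}{1-(o_1-o_0)v}.$$
For $h\in[-1,1]$, the variable $v$ covers an interval of length $\asymp1$, and this function of $v$ has second derivative $\asymp\pi_1$. Let $G_+$ be uniform on $h=\pm1$, and let $G_-$ be the point mass with the same mean of $v$. The gap is $\Delta\asymp\pi_1$, and $y_1$ has the same law under both.

Let $q$ be the value of $P_+-P_-$ at $(y_0,y_1)=(1,1)$. By Equation 14, its values at $(0,1)$, $(1,0)$ and $(0,0)$ are $-q$, $-qo_0/o_1$ and $qo_0/o_1$. Hence $\pi_0\Delta=(1-o_0/o_1)|q|\ge|q|/2$, and so $\mathcal I\le4n|q|\le Cn_0\pi_1$. Lemma A.1(b) gives
$$R^*\ge c\pi_1\min\Big\{1,\sqrt{V/(n_0\pi_1)}\Big\},$$
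which is the second term. $\square$
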